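# Repeated Subdivision of Simplices by Cutting Planes: The Worst-Case Exponent Is $n^{2-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nast's finite branch and bound method for concave minimization intersects a simplex with one violated constraint at a time and triangulates the result by edge bisections. The constraint and the edges may be chosen freely. We determine how much this freedom can achieve, up to logarithmic factors in the exponent. For large fixed $n$ and $m\to\infty$, we construct polytopes cut from the standard $n$-simplex by at most $m$ constraints, for which every sequence of choices, started from that simplex, produces at least $m^{cn^2/\log n}$ simplices. Each of these polytopes has a triangulation with $O(m^{\lfloor n/2\rfloor})$ simplices. For a suitable concave objective function, the same lower bound holds with either of Nast's bounding rules. Conversely, there is a selection rule that never produces more than $(2m)^{Cn^2\log^3 n}$ simplices.

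**Key words:** Concave minimization, branch and bound, simplicial subdivisions, selection rules, lower bounds

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in P,\qquad\qquad P=\{x\in S_0: h(x)\ge 0 \text{ for all } h\in\mathcal H\},\tag{P}$$

where $f$ is concave, $S_0$ is an $n$-simplex and $\mathcal H$ is a set of at most $m$ affine functions. Simplicial branch and bound methods for (P) can be made finite by letting the constraints determine the subdivision points. This idea goes back to Tam and Ban ([TaBa85], see also [HoTu93]).

Nast [Na96] gave it a particularly economical form. His method replaces a simplex $T$ by a triangulation of $T\cap\{h\ge0\}$, where $h$ is a violated constraint. He proved that no simplicial partition of this set is smaller (compare [Ha91] and [SeSu09] for products of two simplices). For a whole run he obtained the bound $(M^{m+1}-1)/(M-1)$ on the number of simplices, with $M=\binom n{\lfloor n/2\rfloor}$. He left open whether it can be attained. He also observed that performance depends strongly on the selection of $h$, and proposed this dependence for further study.

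In fixed dimension there is a natural target for a selection rule. By the Upper Bound Theorem, the bottom-vertex triangulation of $P$ has $O(m^{\lfloor n/2\rfloor})$ simplices (cf. [Ma02]). For arrangements, hierarchical subdivisions of simplices attain the optimal exponent when many hyperplanes are inserted at once ([Ch93]; see [EHKS17] for the dependence of such constructions on the dimension). One might therefore hope for a rule with $m^{O(n)}$ simplices.

We show that there is none. Let $L(n,m)$ be the worst-case size of the final partition when all choices are made optimally. We prove

$$\Big(\frac1{24}-o(1)\Big)\frac{n^2}{\log_2 n}\ \le\ \liminf_{m\to\infty}\frac{\log L(n,m)}{\log m}\ \le\ \limsup_{m\to\infty}\frac{\log L(n,m)}{\log m}\ \le\ Cn^2\log^3 n,\tag{1}$$

where $o(1)$ refers to $n\to\infty$. The lower bound is the main result. It allows the constraint and the bisected edges to be chosen separately in every simplex, with full knowledge of the problem. In this respect it resembles Bremner's theorem that incremental convex hull algorithms can be slow for every insertion order [Br99]. Here, however, the loss cannot be explained by large intermediate polytopes, since all of them have $O(m^{\lfloor n/2\rfloor})$ faces.

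Section 2 translates the subdivision process into a game. Section 3 gives $O(n)$ constraints that force $2^{\Omega(n^2)}$ branches. Section 4 shows that this branching can be repeated indefinitely without raising the dimension. Section 5 proves the upper bound, and Section 6 returns to problem (P).

## 2. Subdivision Trees and a Bisection Game

DEFINITION 1. Let $h$ be negative at some vertex of an $n$-simplex $T$. To *cut* $T$ by $h$, choose an edge $[u,v]$ with $h(u)>0>h(v)$, bisect $T$ at the zero of $h$ on this edge, and treat both halves in the same way until no such edge remains. The pieces contained in $\{h\ge0\}$ are the *children* of $T$.

A *complete tree* has root $S_0$, and each of its nodes not contained in $P$ is cut by some violated $h\in\mathcal H$. The nodes contained in $P$ are its *feasible leaves*. Let $L(S_0,\mathcal H)$ be the least number of feasible leaves of a complete tree, and let $L(n,m)$ be its maximum over all instances.

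Cutting is Algorithm 1 of [Na96]. By Proposition 5 there, a simplex with $d$ violating vertices has at most $\binom nd\le n^d$ children.

The following game can be played over any ordered field. Fix an integer $N\ge2$ and a vector space with basis $e_0,\dots,e_p$ and coordinates $x_0,\dots,x_p$. A *system* is a finite nonempty set $G$ of linear forms with $g(e_0)=1$ for all $g\in G$.

DEFINITION 2. A *position* consists of a list of vectors, kept in numbered slots, and a set of unused forms. For $g\in G$, the *initial position* $C(g)$ contains $e_0$, $N$ copies of $e_1-g(e_1)e_0$, and the vectors $e_a-g(e_a)e_0$ for $2\le a\le p$. In it, only $g$ has been used.

In a *step*, Solver uses a form $h$ not used before. While some vector is negative for $h$, Solver names a pair with $h(u)>0>h(v)$, and Adversary overwrites one of the two with

$$h(u)v-h(v)u .$$

Adversary may not overwrite the last positive vector. If there is no positive vector when the step begins, the play is abandoned. A play is *complete* when all forms have been used.

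The *value* of a position is the minimum, over Solver's strategies, of the number of complete plays from it. Put $\operatorname{val}(G)=\min_g\operatorname{val}C(g)$. The system is *nondegenerate* if no unused form vanishes on a vector of a reachable position.

Positions are always taken between steps. A new vector lies on $h=0$ and takes no further part in its step. Multiplying a vector by a positive scalar does not affect the game.

LEMMA 3. *In every reachable position the following hold.*

*(i) The vectors span the space. The coordinates $x_1,\dots,x_p$ and all used forms are nonnegative on them. No vector other than the original $e_0$ is a multiple of $e_0$.*

*(ii) For each $a\ge2$, at most one vector other than $e_0$ lies in $\operatorname{span}(e_0,e_a)$.*

*Proof.* Overwriting preserves (i). A new vector lies in $\operatorname{span}(e_0,e_a)$ only if both parents do. By induction, they are then $e_0$ and the one other vector of this plane. They are paired at most once, and the second is negative, so it does not survive the step. □

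PROPOSITION 4. *Let $G$ be a real system and $n=N+p$. There is a matrix $A$ with $|G|$ rows and entries at least $1$ such that every complete tree for*

$$S_0=\{x\ge0:\textstyle\sum_i x_i\le1\},\qquad P=\{x\ge0:Ax\le\mathbf 1\}$$

*has at least $\operatorname{val}(G)$ feasible leaves. The last column of $A$ is $\mathbf 1$.*

*Proof.* Let $v_1,\dots,v_{n-1}$ be $N$ copies of $e_1$ followed by $e_2,\dots,e_p$. Choose $\Lambda$ larger than all $g(v_i)$. Let $\pi$ be the affine map that sends the origin to $e_0$, the $i$-th unit vector to $v_i-\Lambda e_0$ for $i<n$, and the last unit vector to $0$. The inequalities $g(\pi(x))\ge0$ have the stated form.

The last unit vector lies on all these hyperplanes and can be ignored. Whichever $g$ cuts the root, there is exactly one child, and $\pi$ maps its other vertices to $C(g)$, up to positive scaling. The rest of the tree is a strategy for Solver, who at a feasible leaf uses the remaining forms without effect. The complete plays correspond to the feasible leaves. □

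## 3. A System with Many Forced Branches

From now on $s\ge4$ is even, and

$$Q=\binom{N-1}{\lfloor (N-1)/2\rfloor}^{(s-2)/2}.$$

PROPOSITION 5. *For $p=s$ there is a nondegenerate real system $y_1,\dots,y_s$ with the following property. From every initial position, Adversary has $Q$ strategies, no two of which can produce the same play. Each leads to a position with exactly one unused form $y_j$, whose vectors are*

*(a) $N+1$ vectors on which all used forms vanish and $y_j$ takes both signs;*

*(b) for each $i\ne j$, a vector $\ell_i$ with $y_i(\ell_i)>0$ and $y_l(\ell_i)=0$ for all $l<i$, $l\neq j$.*

*Proof.* For small $\vartheta>0$ put

$$y_j=x_0+\sum_{k=1}^{s-1}(\vartheta j)^k a_k,\qquad a_k=x_k-\sum_{l>k}x_l .$$

Let $I$ be a set of $k$ indices, $1\le k<s$, and let $l\ge k$. By polynomial interpolation, there is a unique vector $v_l^I\in e_l+\operatorname{span}(e_0,\dots,e_{k-1})$ on which all $y_i$, $i\in I$, vanish. Taking the $k$-th divided difference gives, for $j\notin I$,

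$$y_j(v_l^I)=\big(a_k(e_l)+O(\vartheta)\big)\prod_{i\in I}(\vartheta j-\vartheta i).$$

Thus $y_j$ has one sign on $v_k^I$ and the opposite sign on every $v_l^I$ with $l>k$.

This property is open. We may therefore perturb the numbers $y_j(e_l)$, $l\ge1$, so that they are algebraically independent. The system is then nondegenerate, because a reachable vector is nonzero and depends only on the used forms.

Let $I$ index the used forms, with $k=|I|$. Adversary maintains $k$ *side vectors*. All other vectors are *face vectors*, that is, positive multiples of the $v_l^I$. We call $l$ the label of such a vector, and every label $l\ge k$ occurs. Initially $e_0$ is the only side vector.

*Face vectors.* Suppose that label $k$ occurs $a$ times. Adversary gives each face vector $v$ of larger label an integer quota $d_v\ge0$, with $\sum d_v=a-1$. The first $d_v$ times that $v$ is paired with a vector of label $k$, he overwrites the latter. The next time he overwrites $v$. The exception is the last pair of face vectors, where he may overwrite either, and the other becomes a side vector. In this way $v$ gives rise to $d_v+1$ new face vectors of its own label.

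For odd $k$, Adversary keeps $N$ vectors of label $k$ and one of each larger label. He chooses quotas that produce $a=\lfloor(N+1)/2\rfloor$ vectors of label $k+1$ and $b=N+1-a$ vectors of label $k+2$. In the next step he distributes the quota $a-1$ arbitrarily among those $b$ vectors. There are $\binom{N-1}{a-1}$ ways to do so, and each produces $N$ vectors of label $k+2$.

After $s-2$ steps we obtain (a). There are $Q$ sequences of quotas, and a play determines the sequence used.

*Side vectors.* Let $\xi_l=t^{s-l}$, where $t$ is a positive infinitesimal. Adversary keeps $(\xi_i)_{i\in I}$ in the cone generated by the images of the side vectors under $(y_i)_{i\in I}$.

Consider a step using $y_j$, and take images in the coordinates $I\cup\{j\}$. The face vectors map to both directions of the $j$-th axis. The point $\xi$ lies in the sum of this axis and the cone of the side vectors. This remains true if Adversary overwrites the side vector whenever it is paired with a face vector. When two side vectors are paired, their cone is split in two, and he keeps a part for which it remains true.

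At the last pair of face vectors, he keeps the direction of the axis needed to represent $\xi$. From then on he keeps a cone containing $\xi$. Since $\xi_j>0$, a positive vector always remains.

In the final position, write $(\xi_i)_{i\ne j}$ as a nonnegative combination of the $s-1$ images. These images are real and nonnegative. If the first nonzero coordinate of an image is $l$, its coefficient is $O(\xi_l)$. Since $\xi_l/\xi_i$ is infinitesimal for $l<i$, every $i\neq j$ must be the first nonzero coordinate of some image. This gives (b). □

## 4. Repetition in Fixed Dimension

Let $p=3s$. Call a real system *admissible* if it is nondegenerate and its values $g(e_2)$ are pairwise distinct. Given an admissible $G$, we construct an admissible $G^+$ on the same space with

$$|G^+|=2s\,|G|,\qquad \operatorname{val}(G^+)\ge Q\operatorname{val}(G).\tag{2}$$

The new system consists of $2s$ distorted copies of $G$. Two copies lie very close to each $y_i$, so the game first looks like that of Section 3. When Solver reaches the last $y_j$, one of its two copies is still untouched. Adversary then plays the game of $G$ in that copy. Most of the work is to show that the forms of the other copies, which Solver may use at any time, cannot interfere.

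### 4.1. Infinitesimals

As is customary in real algebraic geometry (cf. [BPR06]), we first work with infinitesimals. Let $K$ be the field of real rational functions in the following variables:

$$(\rho_{k,a}),\quad \alpha,\quad \kappa_1,\varepsilon_1,\sigma_1,\ \dots,\ \kappa_{2s},\varepsilon_{2s},\sigma_{2s},\quad \eta_1,\dots,\eta_s,\quad \delta_1,\dots,\delta_{2s}.$$

Here $1\le k\le2s$, $1\le a\le3s$, $a\ne2$, and the pairs $(k,a)$ are listed lexicographically. Order $K$ so that each variable is positive and smaller than every positive rational function of its predecessors. Let $\rho$ be the last of the $\rho_{k,a}$, and put $\beta=\alpha/\rho$.

In this section, $a=O(b)$ and $a\lesssim b$ mean $|a|\le C|b|$ for some real $C$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b$ is infinitesimal.

Every nonzero element of $K$ is $\asymp$ a unique Laurent monomial. Its *class* is the last variable occurring in this monomial. Elements $\asymp1$ are given a class before all variables. We use two immediate facts:

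- A product of two elements of different classes has the later class. In particular, it is not $\asymp1$.
- An infinitesimal is smaller in absolute value than every nonzero element of earlier class.

An element is *moderate* if its class is before $\eta_1$. It is *negligible* if it is smaller in absolute value than all nonzero elements of class before $\kappa_1$.

### 4.2. The New System

Write $z_k=x_{s+k}$ for $1\le k\le 2s$. Regard the $y_i$ of Proposition 5 as forms in $x_0,\dots,x_s$. For $\{k,k'\}=\{2i-1,2i\}$ put

$$w=x_1+\dots+x_s,\qquad \zeta=w+\sum_l z_l,\qquad c=w+\sum_l\sigma_lz_l,$$

$$\zeta_i=\zeta-z_k-z_{k'},\qquad \omega_i=\zeta_i+\kappa_kz_k+\kappa_{k'}z_{k'} .$$

Define

$$\varphi_{k,1}=\frac w{\rho_{k,1}},\qquad \varphi_{k,2}=(-1)^k\,\frac{\varepsilon_kz_k-\zeta_i}{\alpha},\qquad \varphi_{k,3}=\frac{\kappa_{k'}z_{k'}}{\rho_{k,3}} .$$

For $a=4,\dots,3s$, let $\rho_{k,a}\varphi_{k,a}$ run first through the forms $y_l-y_i$, $l\ne i$, in order of decreasing $l$, and then through the $z_l$, $l\ne k,k'$. For $g\in G$ put

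$$H_k=y_i+\tau_i\alpha c+\eta_i\big[(-1)^k(\tfrac12\zeta_i-\varepsilon_kz_k)+\tau'_k\alpha^2c\big],$$

$$h_{k,g}=H_k+\alpha\delta_k\Big[\sum_{a=1}^{3s}g(e_a)\varphi_{k,a}+\tau_{k,g}\,\alpha\,(c+\kappa_{k'}z_{k'})\Big].\tag{3}$$

The numbers $\tau_i,\tau'_k,\tau_{k,g}$ are real and algebraically independent over the field generated by the coefficients of $G$ and of the $y_i$.

Let $G^+$ consist of all $h_{k,g}$. They satisfy $h_{k,g}(e_0)=1$. We call $G_k=\{h_{k,g}:g\in G\}$ a *group*, with *scale* $\delta_k$. We call $G_{2i-1}\cup G_{2i}$ *direction* $i$, with scale $\eta_i$. Groups and directions are *blocks*, and the scale of a block $B$ is denoted by $\nu_B$.

A block is *open* once one of its forms has been used. A step using $h$ has *type* $B$ if $B$ is the smallest block that contains $h$ and is already open. If there is no such block, the step is *untyped*.

All estimates of forms below refer to vectors with $x_1,\dots,x_{3s}\ge0$. From (3),

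$$h_{k,g}-H_k=O(\delta_k)\,\omega_i .\tag{4}$$

Suppose that $h$ and $b$ are distinct forms of a group $B$ in direction $i$, or that they belong to the two different groups of $B=$ direction $i$. Then

$$h-b=\nu_B\big(t\zeta_i+O(\beta)\,\omega_i\big)\quad\text{for some real } t\ne0 .\tag{5}$$

In the first case, $\pm t$ is a difference of two values $g(e_2)$. In the second case, $t=\pm1$.

### 4.3. Properties of All Plays

Let the play start at $C(h_0)$, and put $\|v\|=\zeta(v)+h_0(v)$. This linear function is positive on reachable vectors. Every $h\in G^+$ satisfies $h-h_0=O(\zeta)$.

LEMMA 6. *Let $v$ be a vector of a reachable position, and let $h\in G_k$ be an unused form of direction $i$. Then*

$$h(v)\gtrsim\alpha^2\delta_k\,(c+\kappa_{k'}z_{k'})(v).$$

*If $G_k$ is not open, then $h(v)\gtrsim\alpha^2\eta_i\,c(v)$. If direction $i$ is not open, then $h(v)\gtrsim\alpha\, c(v)$. In these bounds $c(v)$ may be replaced by $\sigma_{2s}\|v\|$. In particular, $G^+$ is nondegenerate.*

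*Proof.* In the three cases let $\tau$ be $\tau_{k,g}$, $\tau_k'$ and $\tau_i$, respectively. No used form involves $\tau$. Hence $h(v)=a+\tau b$, where $b$ is the asserted bound and $a,b$ have coefficients in a real field not containing $\tau$.

If $b\ne0$, then $a/b$ is either infinite or infinitely close to an element of that field. Thus $a/b+\tau\gtrsim1$. Finally, $c\ge\sigma_{2s}\zeta$, and if $\zeta(v)\ll\|v\|$, then $h(v)\asymp\|v\|$. □

To each open block $B$, belonging to direction $i$, we attach a used form $b_B\in B$. A vector $v$ is *high* for $B$ if $b_B(v)/\|v\|$ is nonzero and of class before $\nu_B$. It is *low* for $B$ if $b_B(v)\lesssim\nu_B\beta\,\omega_i(v)$. No vector is both. For a low vector, $\|v\|\asymp\zeta(v)$, so $\omega_i(v)/\|v\|$ is moderate.

LEMMA 7. *In every play the forms $b_B$ can be chosen so that each vector is high or low for each open block. A vector keeps this status until it is overwritten. A step using $h$ has the following properties.*

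*(i) If the step has type $B$, then high vectors are positive, and low vectors satisfy*

$$h(v)=\nu_B\big(t\zeta_i(v)+O(\beta)\,\omega_i(v)\big),$$

*where the real number $t\ne0$ depends only on the step.*

*(ii) For a named pair $u,v$, put $R=\dfrac{|h(u)|/\|u\|}{|h(v)|/\|v\|}$. If the step has type $B$ and one of the two vectors is high for $B$, then $R$ has class $\nu_B$. Otherwise $R$ is moderate.*

*(iii) Let $B$ be open and not the type of the step. If a new vector $\lambda u+\mu v$ is low for $B$ and its parent $u$ is high, then $v$ is low and $\lambda\|u\|/(\mu\|v\|)$ is infinitesimal of class after $\nu_B$.*

*Proof.* Assume that the dichotomy holds before the step. Then (i) follows from (5).

In an untyped step, $|h(v)|/\|v\|$ is moderate by Lemma 6. In a step of type $B$, it has class before $\nu_B$ if $v$ is high. If $v$ is low, it is $\nu_B$ times a moderate element, by (i) and Lemma 6. This proves (ii).

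It remains to establish the dichotomy after the step. There are three cases.

*The step opens $B$.* Take $b_B=h$. New vectors are low, and surviving vectors are high by Lemma 6.

*$B$ is open and is not the type.* Keep $b_B$. Two high parents give a high vector, and two low parents give a low one. For a high parent $u$ and a low parent $v$, the quotient $\lambda\|u\|/(\mu\|v\|)$ equals $R^{\pm1}$, so its class is not $\nu_B$. If it is infinitesimal of a later class, the new vector is low. Otherwise the new vector is high. This also proves (iii).

*$B$ is the type.* If $t>0$, keep $b_B$. Then (5) and $b_B\ge0$ show that every new vector is low. If $t<0$, replace $b_B$ by $h$. New vectors are then low, and high vectors stay high. A surviving low vector satisfies $0\le h(v)\le O(\nu_B\beta)\,\omega_i(v)$ by (i), so it stays low. □

### 4.4. Reaching the Last Direction

Call the slot that initially contains $e_{s+k}-h_0(e_{s+k})e_0$ *private slot* $k$. The other slots are *core slots*. Write $O_k(x)$ for a quantity bounded by $x$ times an element of class before $\kappa_k$.

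LEMMA 8. *Against any strategy of Solver, at least $Q$ different plays reach the moment at which he chooses a form of the last unopened direction $j$, with the following properties after scaling.*

*(a) The core slots are within $O(\alpha)$ of a position described in Proposition 5.*

*(b) Private slot $k$ contains $e_{s+k}+r_k$, where the coordinates of $r_k$ are $O_k(\kappa_k)$. They are $O_k(\sigma_k)$ if the direction of $G_k$ is not open.*

*Proof.* Adversary follows one of the $Q$ strategies of Proposition 5. He keeps the core slots within $O(\alpha)$ of the current position of that game, and he maintains (b). Both conditions hold initially.

In an untyped step, $h=y_i+O(\alpha)$ for some $i$. Since the system of Proposition 5 is nondegenerate, pairs of core slots can be treated exactly as in that game. In any other pair, Adversary overwrites the private slot, or the one with the larger index if both are private.

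Let $k$ be the overwritten slot. Its value is $O_k(\kappa_k)$, or $O_k(\sigma_k)$ if its direction was not open. Its partner has value $\gtrsim1$ if it is a core slot. If the partner is private slot $l<k$, its value is $\gtrsim\alpha\sigma_l$ by Lemma 6. The multiple of the partner added to slot $k$ therefore respects (b).

Now let the step have type $B$, in direction $i$. By Lemma 3(i), some core vector has $y_i\gtrsim1$, so a high vector exists. If a high and a low vector are paired, Adversary overwrites the low one. This changes it by an infinitesimal of class $\nu_B$, which respects both conditions.

Every low vector outside private slots $2i-1$ and $2i$ has $\zeta_i\asymp\omega_i\asymp1$. By Lemma 7(i), all these vectors have values $\asymp\nu_B$ of the same sign. A pair of low vectors therefore includes a private slot $k\in\{2i-1,2i\}$. Adversary overwrites it, taking $k=2i$ if both occur.

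The value of slot $k$ is $\nu_BO_k(\kappa_k)$. Its partner has value $\gtrsim\nu_B$, or $\gtrsim\alpha^2\sigma_{k-1}\nu_B$ if the partner is the other of these two slots. Hence (b) is preserved. □

### 4.5. Preparing the Untouched Group

Suppose that Solver opens direction $j$ with a form of $G_{k'}$, so that the other group $G_k$ is untouched. The indices $j,k,k'$ are now fixed. Define forms

$$\Psi_0=\varepsilon_kz_k,\qquad \Psi_2=H_{k'}/(\alpha\eta_j).$$

For the other $a\le3s$ let $\Psi_a=\varphi_{k,a}$, except that each $y_l-y_j$ is replaced by $y_l$.

Call $v$ *bounded* if $\Psi(v)=O(1)$. On bounded vectors we have $c=O(1)$, $\zeta_j\ll1$ and $y_j=O(\alpha)$, and $\|v\|$ has a moderate upper bound. Subtracting $H_{k'}$ from $H_k$ gives, on bounded vectors,

$$H_k/\eta_j=\alpha\Psi_2+(-1)^k(\zeta_j-\Psi_0)+O(\alpha^2).\tag{6}$$

A vector has *kind* $a$ if a positive multiple $v$ satisfies $\Psi_a(v)=1$ and $\Psi_b(v)\ll1$ for all $b\ne a$. We always use this multiple. Three observations will be needed.

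*Separation.* Let $K'$ be the subfield generated over $\mathbb R$ by all variables except $\varepsilon_k$ and the $\rho_{k,a}$. It contains the coefficients of all forms outside $G_k$. Hence it contains the coordinates of all unscaled vectors until $G_k$ is opened.

Each $\Psi_a$ is a form over $K'$ multiplied by its own monomial, namely $\varepsilon_k$, $1$ or $1/\rho_{k,a}$. Consequently, the nonzero values of a form over $K'$ on two vectors of different kinds are never $\asymp$ each other. For two kinds other than $0$, this also holds for forms over $K'(\varepsilon_k)$.

For the same reason, $\Psi_0(v)$ is negligible if $v$ has a kind other than $0$: it is infinitesimal, and its monomial involves $\varepsilon_k$ unless it is zero.

*Levelling.* Suppose that the vectors are listed as $v_1,v_2,\dots$, that all have nonzero value, and that $v_1,v_2$ have opposite signs. Adversary can finish the step so that exactly one vector survives and the new vectors are, for each $q\ge2$, a positive combination of $v_q$ and an earlier vector.

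To do so, he overwrites the later member of each pair, unless the pair consists of the first two remaining vectors. In that case he keeps the one whose sign is opposite to that of the third remaining vector, or the positive one if there is no third.

*A positive vector remains.* Consider a step of type $B$ using $h\notin G_k$, with all vectors bounded. Negative values are at most $\nu_B$ times a moderate element in absolute value.

If $B=G_{k'}$, a vector with $\Psi_2$ positive and $\asymp1$ has a positive value $\asymp\alpha\eta_j$. If $B$ lies in direction $i\ne j$, a vector whose coordinate $\Psi_a=y_i/\rho_{k,a}$ is positive and $\asymp1$ has a positive value $\gtrsim\rho$. Such a vector survives if Adversary always overwrites the member of a pair with the smaller absolute value.

LEMMA 9. *Starting from Lemma 8, Adversary can ensure the following. After direction $j$ has been opened, and until a form of $G_k$ is chosen, the position consists of $N$ vectors of kind $1$ and one vector of each other kind.*

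*Proof.* For the opening step, disregard the coordinate $\Psi_2$ at first. By Lemma 8, the $N+1$ face vectors have kind $1$. The vector $\ell_i$ has the kind belonging to $y_i$, by Proposition 5(b) and the order of the $\rho_{k,a}$. Private slots $k$ and $k'$ have kinds $0$ and $3$. Every other private slot $l$ has the kind belonging to $z_l$.

The values on kind $1$ are $\asymp\rho_{k,1}$ and have both signs. All other values are $\ll\rho_{k,1}$; for kinds $0$ and $3$, this follows from the sharper bound in Lemma 8(b).

List the vectors of kind $1$ first, beginning with two of opposite signs, and then the others by decreasing absolute value. Apply levelling. By separation, this produces $N$ vectors of kind $1$ and one of each other kind except $2$. On these vectors $\Psi_2\ll1$, by (4).

The survivor $u$ satisfies $H_{k'}(u)\gtrsim\alpha\sigma_{2s}\|u\|$, by Lemma 6 and (4). Hence $\Psi_2$ dominates its other coordinates, and it has kind $2$.

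In later steps Adversary overwrites the vector with the smaller absolute value. By separation, this adds to it either an infinitesimal multiple of another vector or a multiple of a vector of its own kind. Its kind is unchanged. □

### 4.6. Playing the Old Game

Put

$$\Phi=\big(H_k/(\alpha\delta_k),\Psi_1,\dots,\Psi_{3s}\big),\qquad E=\delta_{k'}\kappa_k/\varepsilon_k .$$

If $v$ is bounded and $H_k(v)\lesssim\alpha^2\eta_j$, then (6) and (3) give

$$\varphi_{k,a}(v)=\Psi_a(v)+O(\beta)\quad(a\ge1),\qquad \frac{h_{k,g}(v)}{\alpha\delta_k}=g(\Phi(v))+O(\beta).\tag{7}$$

DEFINITION 10. A position of $G^+$ *represents* a reachable position of $G$ if the unused forms of $G_k$ correspond to the unused forms of $G$, and the vectors $v$ can be scaled and matched with the vectors $\bar v$ of the latter position so that:

(R1) $v$ is bounded, and $\Phi(v)$ is infinitely close to $\bar v$;

(R2) if $\bar v=e_0$, then $\|v\|$ has class $\delta_k$;

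(R3) for some $\theta=O(1)$, the number $H_{k'}(v)/E-\theta\Psi_0(v)$ is negligible for every $v$ that is low for $G_{k'}$.

In what follows, new vectors are always combinations of their parents with coefficients $O(1)$. Then (R3) is preserved in every step whose type is not $G_{k'}$. For two low parents this is linearity. If a new low vector has a high parent, that parent contributes negligibly to both terms, by Lemma 7(iii).

LEMMA 11. *If Solver chooses $h=h_{k,g}$ in a position of Lemma 9, Adversary can reach a position representing $C(g)$.*

*Proof.* We first check (R3) before the step. By (4), a vector that is low for $G_{k'}$ satisfies

$$H_{k'}(v)/E\ \lesssim\ \frac{\varepsilon_k}{\kappa_k}\,\omega_j(v)\ \lesssim\ \frac{\varepsilon_k}{\kappa_k}+\Psi_0(v).$$

Unless $v$ has kind $0$, both this number and $\Psi_0(v)$ are negligible. Take $\theta=H_{k'}(v)/E$ for the vector of kind $0$ if it is low, and $\theta=0$ otherwise.

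By Lemma 6 and (4), the quotient $h/H_k$ is infinitely close to $1$ on every vector. So separation applies to $h$ for the kinds other than $0$.

By (6), $h/\eta_j$ is infinitely close to $-(-1)^k$ on kind $0$. On the other kinds it equals $(-1)^k\zeta_j+O(\alpha)$, which is infinitesimal. Moreover $\zeta_j\gtrsim\rho$ on kind $1$. If the vectors are listed by decreasing $|h|$, the vector of kind $0$ therefore comes first, and the second has the opposite sign.

Apply levelling. After scaling, the coordinates $\Psi_1,\dots,\Psi_{3s}$ of the new vectors are infinitely close to $N$ copies of $e_1$ and to $e_2,\dots,e_{3s}$. These vectors lie on $h=0$. By (4) and (7), their images under $\Phi$ are infinitely close to the vectors $e_a-g(e_a)e_0$.

Scale the survivor $u$ so that $H_k(u)=\alpha\delta_k$. Since $\alpha^2\eta_j\sigma_{2s}\lesssim H_k(u)/\|u\|\lesssim1$, the number $\|u\|$ is now infinitesimal of class $\delta_k$. Hence $\Psi(u)\ll1$, and $\Phi(u)$ is infinitely close to $e_0$. This scaling only shrinks $u$, so (R3) still holds. □

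LEMMA 12. *The value of a position is at least the value of any position that it represents.*

*Proof.* We use induction on the number of unused forms. Since $G$ is nondegenerate, (7) shows that a step using $h_{k,g}$ has the same pairs and outcomes as a step using $g$. Each outcome represents the corresponding outcome for $G$.

It remains to treat a step using $h\notin G_k$. Let $B$ be its type. We show that one outcome represents the same position as before. The main point is that every named pair satisfies

$$h(u)\not\asymp h(v).\tag{8}$$

Three consequences of (R1) will be used.

- If $\bar v\ne e_0$, then some $\varphi_{k,a}(v)\gtrsim1$ by (7). Hence $\zeta(v)\gtrsim\alpha$, and $\|v\|$ is moderate.
- If $\bar v$ has a nonzero coordinate $a\notin\{0,2,3\}$, then $\zeta_j(v)\gtrsim\rho$. By (6), $\Psi_0(v)\gtrsim\rho$, and so $z_k(v)\gg1$.
- If coordinate $3$ of $\bar v$ is nonzero, then $z_{k'}(v)\gg1$.

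Now $|h(u)/h(v)|=R\,\|u\|/\|v\|$. If one of $\bar u,\bar v$ is $e_0$, the second factor has class $\delta_k$ and $R$ does not, so (8) holds. Otherwise the second factor is moderate, and (8) holds by Lemma 7(ii) if one vector is high for $B$. We may thus assume that both vectors are low and that neither is matched with $e_0$.

*Case 1: $B$ lies in a direction $i\ne j$.* By Lemma 3(ii), one of the two, say $u$, has $\bar u\notin\operatorname{span}(e_0,e_2)$. Then $\zeta_i(u)\ge z_k(u)+z_{k'}(u)\gg1$.

On bounded vectors, $\omega_i-\zeta_i$ is infinitesimal. By Lemma 7(i), $h(u)\gtrsim\nu_B$, with the sign of $t$. Since $h(v)$ has the opposite sign, $\zeta_i(v)\lesssim\beta\,\omega_i(v)$. Thus $\omega_i(v)\ll1$ and $h(v)\ll\nu_B$.

*Case 2: $B=G_{k'}$.* By (3), on bounded vectors $(h-H_{k'})/E$ equals a fixed $O(1)$ multiple of $\Psi_0$, up to a negligible term. Therefore (R3) is equivalent to the existence of $\theta_h=O(1)$ such that

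$$h(v)/E=\theta_h\Psi_0(v)+\text{negligible}\qquad\text{for all low } v.\tag{9}$$

Coordinate $2$ of $\bar u$ and of $\bar v$ vanishes, because both vectors are low. By Lemma 3(ii), one of them, say $u$, has $\bar u\notin\operatorname{span}(e_0,e_3)$. Hence $\Psi_0(u)\gtrsim\rho$.

Lemma 6 gives $h(u)/E\gtrsim\alpha^2\Psi_0(u)$, which is not negligible. So $h(u)$ has the sign of $\theta_h$. Since $h(v)$ has the opposite sign, (9) shows that $h(v)/E$ is negligible. This completes the proof of (8).

Adversary now always overwrites the vector with the smaller absolute value. By (8), this adds an infinitesimal multiple of its partner, so (R1) is preserved. By Lemma 3(i), each coordinate $a\ge1$ is positive on some $\bar v$, so a positive vector remains.

Suppose that the vector $u$ with $\bar u=e_0$ is overwritten. Then $\|u\|$ is multiplied by $1+R$. The class of $R$ is not $\delta_k$. Nor can $R$ be infinite of a later class, since then $h(u)\gg h(v)$. Hence (R2) is preserved.

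Finally, we check (R3) for $B=G_{k'}$, in the form (9).

If $\theta_h$ is negative or negligible, then $h/E$ is negligible on all surviving low vectors and zero on the new ones. So (9) holds afterwards with $\theta_h=0$.

Otherwise, $\Psi_0$ is negligible on every negative vector, and we keep $\theta_h$. A new vector with two low parents satisfies (9) by linearity. If its positive parent is high, that parent contributes negligibly to $\Psi_0$, because $R$ is infinite of class $\delta_{k'}$. The new vector then has negligible $\Psi_0$ and lies on $h=0$, so it satisfies (9) as well. □

THEOREM 13. *Let $s\ge4$ be even, $N\ge2$, $n=N+3s$ and $r\ge0$. There is a polytope $P=\{x\in\mathbb R^n:x\ge0,\ Ax\le\mathbf 1\}$, where $A$ has $(2s)^r$ rows, such that every complete tree rooted at the standard simplex has at least $Q^r$ feasible leaves.*

*Proof.* Lemmas 8, 9, 11 and 12 prove (2) over $K$. The system $G^+$ is nondegenerate by Lemma 6. Its values at $e_2$ are distinct, by (5) and because the $y_i(e_2)$ are distinct.

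These properties and the whole game tree are determined by the signs of finitely many nonzero rational functions. Substitute positive real numbers for the variables, each sufficiently small in terms of its predecessors. All these signs are preserved, so we obtain an admissible real system satisfying (2).

Start with $G=\{x_0\}$, which has value $1$. Apply the construction $r$ times, and use Proposition 4. □

Let $s$ be the largest even integer not exceeding $n/6$, and let $N=n-3s$. Then $\log_2Q=(1/24-o(1))n^2$. Taking $r=\lfloor\log m/\log 2s\rfloor$ gives

$$L(n,m)\ \ge\ Q^{-1}\,m^{\log Q/\log 2s},\tag{10}$$

which proves the lower bound in (1).

## 5. A Polynomial Selection Rule

The rule below combines sampling, as used for cuttings [Ch93], with reweighting in the spirit of [Cl95]. Assume $n\ge2$. At a given node, let $d(h)$ be the number of vertices that violate $h$. Call $h$ *active* if $d(h)\ge1$.

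LEMMA 14. *Let $W$ be a multiset of $q$ constraints. Starting at any node, cuts can be selected from $W$ until at most $q/4$ members are active, in such a way that the sum of the numbers $d(h)$ of the selected cuts is $O(n^2\log n\log(q+1))$ on every path.*

*Proof.* Put

$$\Lambda=n\ln(q+1),\qquad D=8(n+1)\Lambda,\qquad \gamma=\frac{\Lambda}{D\,(1+\ln(n+1))}.$$

For a node $T$, let $\mathcal V(T)$ be the family of sets $\{h\in W:h(x)<0\}$ with $x\in T$. It has at most $(q+1)^n=e^\Lambda$ members.

Each $h\in W$ carries a weight $\pi(h)$, which is initially zero and is inherited by the children. Put

$$Z=\sum_{V\in\mathcal V(T)}\exp\Big(\sum_{h\in V}\pi(h)\Big)\ \ge1 .$$

Let $p(h)$ be the fraction of $Z$ contributed by the sets containing $h$.

If an active $h$ satisfies $p(h)\ge\gamma d(h)$, cut by it. In every child, $\ln Z$ is then smaller by at least $\gamma d(h)$. While there is no such $h$, continuously raise the weight of an active $h$ with $\pi(h)d(h)<D/q$.

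During raising, $\ln Z$ grows at the rate $p(h)<\gamma d(h)$. Its total increase along a path is therefore at most

$$q\gamma\int_0^{D/q}\min\Big\{n+1,\frac D{q\pi}\Big\}\,d\pi=\Lambda .$$

Hence $\ln Z\le2\Lambda$ at all times. Applying this to the sets of the $n+1$ vertices gives

$$\sum_{h\in W}\pi(h)d(h)\le2(n+1)\Lambda=D/4 .$$

If more than $q/4$ members are active, their weights therefore cannot all reach their limits, and a cut is found. The sum of the $d(h)$ along a path is at most $2\Lambda/\gamma$. □

THEOREM 15. *There is an absolute constant $C$ and a rule for selecting constraints such that, whichever edges are bisected, the complete tree has at most $(2m)^{Cn^2\log^3n}$ nodes.*

*Proof.* We use the theorem of Vapnik and Chervonenkis [VaCh71] in the following form. For a finite set system of VC-dimension at most $v\ge2$, there is a multiset of $O(v\log v)$ elements in which the relative frequency of every set differs from its true relative size by at most $1/4$.

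Let $U$ be the set of constraints active at a node. Consider the subsets of $U$ that are the active sets of arbitrary $n$-simplices. On $q$ constraints they have at most $(q+1)^{n(n+1)}$ traces, so their VC-dimension is $O(n^2\log n)$. The theorem gives a multiset $W$ whose size is polynomial in $n$.

Apply Lemma 14 to $W$. At the resulting nodes, at most $|U|/2$ constraints are active. The product of the numbers of children along any path of this phase is at most

$$n^{\sum d(h)}=2^{O(n^2\log^3n)} .$$

Every path ends after at most $1+\log_2m$ phases. The number of leaves of a tree is at most the largest product of the numbers of children along a path. Since the depth is at most $m$, the assertion follows. □

## 6. Consequences for Concave Minimization

Algorithm 2 of [Na96] deletes a node once its lower bound reaches the best known objective value. Two lower bounds are proposed there. The bound $\mu_1(T)$ is the least value of $f$ at a vertex of $T$. The bound $\mu_2(T)\ge\mu_1(T)$ is the minimum over $T\cap P$ of the affine function that interpolates $f$ at the vertices of $T$.

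THEOREM 16. *For every polytope of Theorem 13 there is a strictly concave function $f$ on $\mathbb R^n$ such that Nast's algorithm, started at the standard simplex and using $\mu_1$ or $\mu_2$, generates at least $Q^r$ simplices. This holds for every selection of constraints and bisected edges. With the rule of Theorem 15, the algorithm generates at most $(2m)^{Cn^2\log^3n}$ simplices on every instance of (P).*

*Proof.* Let

$$f_0(x)=\min\{0,\ \min_i\,(1-(Ax)_i)\}.$$

This concave function vanishes on $P$ and is negative on $S_0\setminus P$.

Let $T$ be a proper ancestor of a feasible leaf in some complete tree. It has an infeasible vertex and a feasible interior point. Thus $\mu_2(T)<0=\min_Pf_0$. Only finitely many such $T$ exist. Therefore $\mu_2(T)<\min_Pf$ holds for all of them if $f=f_0-\epsilon\sum_ix_i^2$ with sufficiently small $\epsilon>0$.

None of these nodes can be deleted, and the algorithm cannot stop while one of them is waiting. Extend the tree of a run arbitrarily to a complete tree. All its feasible leaves must already have been generated, and Theorem 13 applies. The last assertion follows from Theorem 15. □

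REMARKS:

(a) In fixed dimension, a suitable selection rule replaces the exponential bound of [Na96] by a polynomial in $m$. By (10), no rule brings the degree below a constant times $n^2/\log n$.

(b) The last column of $A$ is $\mathbf 1$, so the standard simplex is exactly the initial simplex prescribed by formula (21) of [Na96]. We make no claim about other initial simplices. Redundant rows of $A$ may be deleted, since this only restricts the available choices.

(c) The examples are worst-case constructions. Their coefficients involve very different scales, and the objective function is designed to prevent deletions. The proved exponent exceeds $n/2$ only for large $n$.

(d) The two sides of (1) differ by a factor $O(\log^4n)$. Whether the exponent is $\Theta(n^2)$ remains open.
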